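\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\gap}{\operatorname{gap}}

\title{\textbf{Convergence Rate of Quantum Consensus over Twisted Links:
An Aldous Theorem for Large Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous time quantum consensus, neighbouring qudits are swapped at random.
By Aldous' spectral gap theorem, the convergence rate is that of a single random walker.
We ask whether this survives when each link also rotates the qudits that cross it by a fixed unitary.
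For every connected weighted network with at least $N_0$ nodes, we prove that the nonzero spectrum below an explicit threshold consists of one-particle eigenvalues.
The constant $N_0$ is very large, but it is independent of the topology, the weights, the unitaries and the qudit dimension $d$.
On such networks the rate is exactly the one-particle gap whenever the link unitaries commute.
Aldous' identity also follows for interchange processes that are equivariant under a free action of any finite group, provided the quotient graph is loopless and has at least $N_0$ vertices.
This covers all irreducible weighted reflection walks on the Weyl group $D_N$ with $N\ge N_0$.
A four-node network with parallel links shows that a size condition is needed.
For simple graphs of every size we prove a lower bound with a logarithmic loss.
For cycles of every size we find the optimal rate in closed form, and it is no longer independent of $d$.
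\end{abstract}

\section{Introduction}

Consensus algorithms drive the agents of a network to a common state through local interactions.
When the agents are quantum systems, the basic interaction is the exchange of two neighbours.
A link need not deliver a qudit unchanged, however.
It may rotate the qudit by a unitary $r$ in one direction and by $r^{-1}$ in the other.
We call such a link \emph{twisted}.
On a tree the twists can be removed by changing the local bases, but around a cycle they generally cannot.

Mazzarella, Sarlette and Ticozzi \cite{MST} formulated quantum consensus as symmetrization by random swaps.
Shi, Dong, Petersen and Johansson \cite{Shi} related its master equation to classical consensus on induced graphs.
Jafarizadeh \cite{Jaf} intertwined these graphs and applied Aldous' spectral gap theorem, proved by Caputo, Liggett and Richthammer \cite{CLR}.
He concluded that the rate is the algebraic connectivity of the network for every qudit dimension $d$, and he optimized the weights for many topologies.
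These reductions concern untwisted links.

Twisted swaps generate a subgroup of a wreath product.
Aldous-type theorems for other walks on wreath products are due to Cesi \cite{Cesi}, Ghosh \cite{Ghosh}, Levhari and Puder \cite{LP}, and Zhu \cite{Zhu}.
Kassabov \cite{Kas} treated the simple reflections of finite Coxeter groups.
To our knowledge, none of these results covers arbitrarily weighted transpositions that each carry their own group element.
Both steps of the untwisted argument fail in that setting.
The intertwining in \cite{Jaf} sums over the position of a particle, and this operation does not commute with twisted swaps.
The induction in \cite{CLR} eliminates vertices one at a time.
With twists it creates loops, which contribute to the one-particle gap but correspond to no swap.

In the present paper we prove an Aldous theorem for arbitrary twists on all connected networks above an absolute size (Theorem~\ref{thm:main}).
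It identifies the spectrum below a threshold given by connection Laplacians.
On these networks it yields the exact gap for commuting link unitaries and for equivariant interchange processes.
For general unitaries it yields upper and lower bounds, and examples show that neither extra term of the lower bound can be dropped.

The proof replaces the exact intertwining by an approximate one, whose error does not depend on the dimension.
The idea that spread-out particles barely interact goes back to Dyson's theory of spin waves \cite{Dyson}.
Collision bounds for low-energy eigenfunctions were used in that theory by Correggi, Giuliani and Seiringer \cite{CGS}.
We also adapt the doubling argument of Alon and Kozma \cite{AK}.
Its untwisted heat kernel form is attributed to Hermon, Kozma and Salez in Alon's work on Specht modules \cite[Section 5.5]{Alon}.

Section~\ref{sec:pre} collects the preliminaries.
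Section~\ref{sec:model} introduces the model and states the results, which are proved in Section~\ref{sec:proof}.
Section~\ref{sec:opt} gives examples and optimizes the weights.

\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are finite dimensional and all logarithms are natural.

\subsection{Gain Graphs \& Connection Laplacians}

Let $\G$ be a connected graph on $N\ge2$ vertices with weights $w_e>0$.
Parallel edges are allowed and loops are not.
The graph is \emph{simple} if it has no parallel edges.
Each oriented edge $e=(i,j)$ carries a \emph{gain} $g_e$ in a compact group, which describes transport from $j$ to $i$.
The reversed edge $\bar e$ has gain $g_e^{-1}$.
A sum $\sum_e$ counts each edge once, and $\sum_{e=(i,j)}$ runs over the edges at a given vertex $i$.

A change of local bases replaces $g_e$ by $h_ig_eh_j^{-1}$ and preserves all the spectra considered below.
We therefore assume that $g_e=1$ on a spanning tree.
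The closed group $H$ generated by the gains is then the \emph{holonomy group}.

For a unitary representation $W$ of $H$, the connection Laplacian (see e.g.\ \cite{BSS}) acts on $W^N$ by
\[
 (L^Wu)_i=\sum_{e=(i,j)}w_e(u_i-g_eu_j).
\]
Its quadratic form is $\sum_ew_e\|u_i-g_eu_j\|^2$.
Hence its kernel consists of the constant functions with values in the space $W^H$ of invariant vectors.
We write $\gap$ for the smallest nonzero eigenvalue of an operator, or $\infty$ if there is none, and put $\gamma(W)=\gap L^W$.
The ordinary Laplacian is $L=L^{\C}$, with gap $\lambda_2$.
We have
\begin{equation}\label{eq:heat}
 \|(e^{-tL^W})_{ij}\|\le(e^{-tL})_{ij},\qquad
 \bigl|(e^{-tL})_{ij}-1/N\bigr|\le e^{-t\lambda_2}.
\end{equation}
The first bound follows by expanding the exponential over random walk paths.
The second follows from the spectral theorem.

\subsection{Three Known Inequalities}

The \emph{interchange process} swaps the labels at the ends of each edge $e$ at rate $w_e$.
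We use the following results.
\begin{itemize}
\item[(O)] \emph{Octopus inequality} \cite[Theorem 2.3]{CLR}.
Fix $k$ and numbers $c_i\ge0$ with $c_k=0$.
In every unitary representation of the symmetric group,
\[
 \sum_{i<j}c_ic_j\bigl(I-(i\,j)\bigr)\le
 \Bigl(\sum_ic_i\Bigr)\sum_{i\ne k}c_i\bigl(I-(i\,k)\bigr).
\]
\item[(L)] \emph{Liggett's inequality} \cite[Proposition VIII.1.7]{Lig}.
Let $x_s,y_s$ be the positions of two labels of the interchange process started at $x\ne y$.
For every real positive semidefinite matrix $Q$, we have
$\mathbb E\,Q_{x_sy_s}\le(e^{-sL}Qe^{-sL})_{xy}$.
\item[(A)] \emph{Araki--Yamagami inequality} \cite{AY}.
In the Hilbert--Schmidt norm, $\|\,|A|-|B|\,\|_2^2\le2\|A-B\|_2^2$.
Consequently, if $\sigma,\sigma'$ are the reduced density matrices of vectors $f,f'$ on the same subsystem, then
$\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le2\|f-f'\|^2$.
\end{itemize}

\section{Continuous Time Quantum Consensus over Twisted Links}\label{sec:model}

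\subsection{Lindblad Master Equation}

Place a qudit of dimension $d\ge2$ at each vertex and a unitary $r_e$ on each link $e=(i,j)$.
The link acts on its two qudits by $U_e(x\otimes y)=r_ey\otimes r_e^{-1}x$, and the state evolves by
\begin{equation}\label{eq:master}
 \frac{d\rho}{dt}=\sum_ew_e\bigl(U_e\rho U_e^\dagger-\rho\bigr).
\end{equation}

It is convenient to work more generally.
Let $V$ be any unitary representation of $H$.
For $h\in H$, let $S^h_{ij}$ act on factors $i,j$ of $V^{\otimes N}$ by $x\otimes y\mapsto hy\otimes h^{-1}x$.
This is a self-adjoint involution.
For $e=(i,j)$ put
\[
 S_e=S_{ij}^{g_e},\qquad T_e=I-S_e,\qquad \Delta=\sum_ew_eT_e .
\]
Then $T_e^2=2T_e$.
If $A_i$ denotes $A\in\End V$ acting on factor $i$, we have
\begin{equation}\label{eq:cov}
 S_eA_iS_e=(g_e^{-1}Ag_e)_j,\qquad S_eA_jS_e=(g_eAg_e^{-1})_i .
\end{equation}
Equation \eqref{eq:master} is $\dot\rho=-\Delta\rho$ for $V=\End\C^d$, with $g_e$ acting as conjugation by $r_e$.
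The rate of convergence to the stationary space is therefore $\gap\Delta$.

\subsection{Particle Sectors}

Suppose that $\Omega\in V$ is a unit common eigenvector of $H$, with character $\chi$.
Multiplying $h$ by a phase does not change $S^h_{ij}$.
We may thus replace $V$ by
\[
 V\otimes\bar\chi=\C\Omega\oplus W_\chi ,
\]
in which $H$ fixes $\Omega$.
Call a vertex \emph{empty} if its factor is $\Omega$, and \emph{occupied} if its factor lies in $W_\chi$.
The subspace $\F_m$ with exactly $m$ occupied vertices is invariant under $\Delta$.
On $\F_0$ we have $\Delta=0$, and on $\F_1$ we have $\Delta=L^{W_\chi}$.

For \eqref{eq:master}, the choice $\Omega=I/\sqrt d$ makes $\F_1$ the space of traceless one-qudit observables.
Other choices of $\Omega$ describe one defect inside an $N$-qudit coherence.
Define
\[
 \gamma_1=\min_\chi\gamma(W_\chi),\qquad \gamma_2=\gamma(\End V),
\]
where $\chi$ runs over the one-dimensional subrepresentations of $V$, and $\gamma_1=\infty$ if there are none.
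We call $\gamma_1$ the \emph{one-particle gap}.
Since $\End V$ contains the trivial representation and every $W_\chi$,
\[
 \gamma_2\le\min\{\gamma_1,\lambda_2\}.
\]
For untwisted qudit networks the three numbers coincide.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There are absolute constants $N_0$ and $c\ge1/N_0$ with the following property.
Let $\G$ be a connected weighted gain graph with $N\ge N_0$ vertices, and let $V$ be any unitary representation of its holonomy group.
Then every nonzero eigenvalue of $\Delta$ below
\[
 \min\bigl\{\tfrac32\gamma_1,\ \tfrac32\lambda_2,\ cN\gamma_2\bigr\}
\]
is an eigenvalue of some $L^{W_\chi}$.
In particular,
\begin{equation}\label{eq:main}
 \gamma_2\ \le\ \min\bigl\{\gamma_1,\ \tfrac32\lambda_2,\ cN\gamma_2\bigr\}
 \ \le\ \gap\Delta\ \le\ \gamma_1 .
\end{equation}
\end{theorem}

The proof gives $N_0=10^{160}$ and $c=10^{-14}$, which we have not tried to optimize.
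The next bound has no size condition.

\begin{theorem}\label{thm:all}
If $\G$ is connected and simple, then for every $N\ge2$ and every $V$,
\[
 \gap\Delta\ge\frac{\gamma_2}{16\log(2N)+256}.
\]
Moreover, $\ker\Delta$ is spanned by the vectors $\Omega^{\otimes N}$, where $\Omega$ is a common eigenvector of $H$.
\end{theorem}

In two important cases the two ends of \eqref{eq:main} meet.

\begin{corollary}\label{cor:comm}
If $N\ge N_0$ and the link unitaries $r_e$ commute, then the convergence rate of \eqref{eq:master} equals $\gamma_1=\gamma_2$.
\end{corollary}

\begin{proof}
Here $V=\End\C^d$ is a sum of characters, and the trivial one occurs at least $d\ge2$ times.
Hence every constituent of $\End V$, including the trivial one, occurs in some $W_\chi$.
So $\gamma_1=\gamma_2$.
\end{proof}

\begin{corollary}\label{cor:cover}
Let a finite group $H$ act by weight-preserving automorphisms on a finite connected weighted graph $\widetilde\G$.
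Suppose that the action is free on vertices, that there are at least $N_0$ vertex orbits, and that no edge joins two vertices of one orbit.
Give each edge orbit one Poisson clock, with rate equal to the weight of its edges.
When the clock rings, swap the labels across all edges of the orbit.
Then this process has the same spectral gap as the random walk on $\widetilde\G$.
\end{corollary}

\begin{proof}
Identify the vertices with pairs $(i,h)$, with $H$ acting on the right.
Each edge orbit is a matching $\{(i,g_eh),(j,h)\}$, $h\in H$.
This defines a gain graph for which $L^{\C[H]}$ is the Laplacian of $\widetilde\G$.

Take $V=\C[H]\otimes\C^N$.
Let the basis vector $\bigotimes_i(\delta_{h_i}\otimes\delta_{a_i})$ record that the label started at $(a_i,1)$ is now at $(i,h_i)$.
By equivariance this determines the configuration, and the generator is a restriction of $-\Delta$.
Every irreducible representation of $H$ occurs in $\C[H]$, so \eqref{eq:main} bounds the gap below by $\gamma_2\ge\gamma(\C[H])$.
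The reverse inequality holds because each label performs the random walk on $\widetilde\G$.
\end{proof}

For trivial $H$ this is Aldous' identity.
For $H$ of order two, it concerns walks on the Weyl group $D_N$ with arbitrary positive rates on any generating set of reflections.
When $N\ge N_0$, such a walk has the gap of its projection to $\{\pm1,\dots,\pm N\}$.

\section{Intertwining of the Particle Sectors}\label{sec:proof}

We first show that a sector with few particles has no new low eigenvalue.
We then show that every low eigenvalue occurs in such a sector.
For a unit vector $f$ we write $\langle A\rangle=\langle f,Af\rangle$.

\subsection{Comparison with the Heat Kernel}

Conjugate (O) by $\bigotimes_ih_i$, where $h_i\in H$ and $h_k=1$. This gives
\begin{equation}\label{eq:oct}
 \sum_{i<j}c_ic_j\bigl(I-S_{ij}^{h_ih_j^{-1}}\bigr)\le
 \Bigl(\sum_ic_i\Bigr)\sum_{i\ne k}c_i\bigl(I-S_{ik}^{h_i}\bigr).
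\end{equation}
Below, $\mu=(\mu_{ij})_{i\ne j}$ denotes a family of probability measures on $H$ in which $\mu_{ji}$ is the image of $\mu_{ij}$ under inversion.
For a symmetric stochastic matrix $P$, put
\[
 \Delta(P,\mu)=\sum_{i<j}P_{ij}\int(I-S^h_{ij})\,d\mu_{ij}(h).
\]

\begin{lemma}\label{lem:heat}
For every $t>0$ there is a family $\mu$ with $\Delta(e^{-tL},\mu)\le t\Delta$.
\end{lemma}

\begin{proof}
Given $(P,\mu)$, fix $k$ and draw $h_i\sim\mu_{ik}$ independently for $i\ne k$.
Apply \eqref{eq:oct} with $c_i=P_{ik}$ for $i\ne k$, so that $\sum_ic_i=1-P_{kk}$.
Add $P_{kk}\sum_{i\ne k}P_{ik}(I-S_{ik}^{h_i})$ to both sides, take expectations, and sum over $k$.
The right side becomes $2\Delta(P,\mu)$.
On the left, the pair $\{i,j\}$ has total coefficient
\[
 \sum_{k\ne i,j}P_{ik}P_{kj}+P_{ii}P_{ij}+P_{ij}P_{jj}=(P^2)_{ij}.
\]
Thus $\Delta(P^2,\mu')\le2\Delta(P,\mu)$ for some $\mu'$.

For large $n$ take $P=I-t2^{-n}L$, and let $\mu_{ij}$ be the weighted distribution of the gains between $i$ and $j$ (arbitrary if there is no such edge).
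Then $\Delta(P,\mu)=t2^{-n}\Delta$.
Double $n$ times, and let $n\to\infty$ along a subsequence on which the resulting measures converge.
\end{proof}

The measures $\mu_{ij}$ omit the gains of some closed subpaths.
They therefore need not reproduce the heat kernel of a connection Laplacian, and we will use only their existence.

\subsection{Dilute Sectors}

In this subsection $V=\C\Omega\oplus W$, the group $H$ fixes $\Omega$, and
\[
 \gamma=\min\{\lambda_2,\gamma(W)\},\qquad \varepsilon=10^{-11}.
\]
For $v\in W^H$ put $B_v=\sum_i(|\Omega\rangle\langle v|)_i$.
By \eqref{eq:cov}, both $B_v$ and $B_v^*$ commute with $\Delta$.
Let $\PP_m\subseteq\F_m$ be the common kernel of the $B_v$.
Any eigenvector can be lowered by these operators until it lies in some $\PP_{m'}$.
Hence
\begin{equation}\label{eq:spec}
 \operatorname{spec}(\Delta|\F_m)\subseteq\bigcup_{m'\le m}\operatorname{spec}(\Delta|\PP_{m'}).
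\end{equation}
The space $\PP_1$ is the orthogonal complement of $\ker L^W$, so $\Delta\ge\gamma$ on it.

\begin{proposition}\label{prop:dilute}
If $N\ge10^{160}$ and $2\le m\le\varepsilon N$, then $\Delta\ge\frac32\gamma$ on $\PP_m$.
\end{proposition}

We need two lemmas.
Let $(\xi_\alpha)$ be an orthonormal basis of $W$.
The operator
\[
 b_i=\sum_\alpha\xi_\alpha\otimes(|\Omega\rangle\langle\xi_\alpha|)_i:\ \F_m\longrightarrow W\otimes\F_{m-1}
\]
removes the particle at $i$ and keeps its internal state in a separate factor.
The operator $n_i=b_i^*b_i$ is the projection onto states in which $i$ is occupied.
For a unit vector $f\in\F_m$ put
\[
 F_i=b_if,\qquad F=(F_i)_i\in W^N\otimes\F_{m-1},\qquad \|F\|^2=m.
\]
Operators on $W$ or $W^N$ act on the first factor, while $S_e$ and $\Delta$ act on the second.
Identity factors are omitted.

The first lemma controls collisions between particles.

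\begin{lemma}\label{lem:coll}
Let $f\in\F_m$ be a unit vector with $\Delta f=Ef$.
Let $Q=e^{-tL}$ and $K=\sum_{i\ne j}Q_{ij}n_in_j$.
For every $s\ge0$,
\[
 \langle K\rangle\le m\,e^{sE}\bigl(m/N+e^{-2s\lambda_2}\bigr).
\]
\end{lemma}

\begin{proof}
Decompose $\F_m$ according to the occupied set $A$.
On each summand $K$ is a scalar $K(A)\ge0$.
The operator $e^{-s\Delta}$ is an average of products of twisted swaps.
Its $(A,A')$ block therefore has norm at most $P_s(A,A')$, the transition probability of the occupied set under the interchange process.
It follows that
\[
 e^{-sE}\langle K\rangle=\|K^{1/2}e^{-s\Delta/2}f\|^2
 \le\|K^{1/2}e^{-s\Delta}K^{1/2}\|\le\|K^{1/2}P_sK^{1/2}\|.
\]
The last norm is the spectral radius of the nonnegative matrix $P_sK$, so it is at most the largest row sum of $P_sK$.
By (L), the row sum at $A$ is at most
\[
 \sum_{x,y\in A}(e^{-(2s+t)L})_{xy}\le m^2/N+me^{-2s\lambda_2}.\qedhere
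\]
\end{proof}

The second lemma is the approximate intertwining.
It says that an eigenvector of energy well below $2\gamma$ has little weight on any spread-out family of one-particle modes.

\begin{lemma}\label{lem:inter}
Suppose that $\Delta\ge\gamma$ on $\PP_{m-1}$, and let $f\in\PP_m$ be a unit vector with $\Delta f=Ef$.
Let $\Pi$ be an orthogonal projection on $W^N$ whose diagonal blocks satisfy $\|\Pi_{ii}\|\le\eta$.
For every $\tau\ge0$,
\[
 \|\Pi F\|\le\sqrt m\,e^{\tau E}\Bigl(e^{-2\tau\gamma}+\sqrt{2\eta(1+2\tau E)}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $u_i(s):W^N\to W$ be the $i$-th block row of $e^{-sL^W}\Pi$.
Since $u_i(0)u_i(0)^*=\Pi_{ii}$, the first bound in \eqref{eq:heat} gives $\|u_i(s)\|\le\sqrt\eta$.
Define
\[
 C(s)=\sum_ib_i^*u_i(s),\qquad \phi(s)=e^{-s\Delta}\Pi F,\qquad a(s)=\langle f,C(s)\phi(s)\rangle .
\]
Equivalently, $a(s)=\langle(e^{-sL^W}\otimes e^{-s\Delta})F,\Pi F\rangle$.

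Because $f\in\PP_m$, the vector $F$ is orthogonal to $\ker L^W\otimes\F_{m-1}$.
Each $B_v$ commutes with each $b_i$, so also $F\in W^N\otimes\PP_{m-1}$.
Hence
\begin{equation}\label{eq:ends}
 a(0)=\|\Pi F\|^2,\qquad |a(\tau)|\le e^{-2\tau\gamma}\sqrt m\,\|\Pi F\|.
\end{equation}

\emph{The intertwining relation.}
For $e=(i,j)$ write $\nabla_eu=u_i-g_eu_j$.
By \eqref{eq:cov},
\[
 R_e:=C-S_eCS_e=b_i^*\nabla_eu+b_j^*\nabla_{\bar e}u ,
\]
and therefore $\sum_ew_eR_e=-\dot C$.
Since $T_eC-CT_e=R_eS_e=R_e-R_eT_e$, we obtain
\[
 \Delta C-C\Delta=-\dot C-\sum_ew_eR_eT_e .
\]
Using $\Delta f=Ef$, this gives
\begin{equation}\label{eq:ode}
 \dot a=-Ea-\sum_ew_e\langle R_e^*f,T_e\phi\rangle .
\end{equation}

\emph{The error term.}
The second vector in each inner product satisfies
\begin{equation}\label{eq:phi}
 \int_0^\tau\sum_ew_e\|T_e\phi\|^2\,ds=\int_0^\tau2\langle\phi,\Delta\phi\rangle\,ds\le\|\Pi F\|^2 .
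\end{equation}
For the first vector, put $\Gamma_i=\sum_{e=(i,j)}w_e(\nabla_eu)(\nabla_eu)^*$, so that
\[
 \sum_ew_e\|R_e^*f\|^2\le2\sum_i\langle F_i,\Gamma_iF_i\rangle .
\]
The matrices $M_i=u_iu_i^*$ obey
\[
 \dot M_i=-\Gamma_i-\sum_{e=(i,j)}w_e(M_i-g_eM_jg_e^{-1}).
\]
Let $M=\sum_ib_i^*M_ib_i$, so that $0\le M\le\eta m$ on $\F_m$.
By \eqref{eq:cov} and the identity $S_eMS_e-M=T_eMT_e-T_eM-MT_e$,
\begin{align*}
 \sum_i\langle F_i,\Gamma_iF_i\rangle
 &=-\langle\dot M\rangle+\sum_ew_e\langle S_eMS_e-M\rangle\\
 &=-\langle\dot M\rangle+\sum_ew_e\langle T_ef,MT_ef\rangle-2E\langle M\rangle
 \ \le\ -\langle\dot M\rangle+2\eta mE .
\end{align*}
The eigenvalue equation was used again in the second line.
Integrating gives
\begin{equation}\label{eq:R}
 \int_0^\tau\sum_ew_e\|R_e^*f\|^2\,ds\le2\eta m(1+2\tau E).
\end{equation}

Finally, integrate \eqref{eq:ode} and apply Cauchy--Schwarz with \eqref{eq:phi} and \eqref{eq:R}:
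\[
 a(0)\le e^{\tau E}\Bigl(|a(\tau)|+\sqrt{2\eta m(1+2\tau E)}\,\|\Pi F\|\Bigr).
\]
The lemma now follows from \eqref{eq:ends}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dilute}]
Suppose that the claim fails, and take the least $m\ge2$ for which it does.
Then $\Delta\ge\gamma$ on $\PP_{m-1}$, and there is a unit eigenvector $f\in\PP_m$ with eigenvalue $E<\frac32\gamma$.

For $i\ne j$ and $h\in H$,
\[
 I-S^h_{ij}\ge n_i+n_j-2n_in_j-b_i^*hb_j-b_j^*h^{-1}b_i .
\]
Indeed, equality holds when at most one of the two vertices is occupied, and the right side vanishes when both are.

Apply Lemma~\ref{lem:heat} with $t=1/(4\gamma)$ and $Q=e^{-tL}$.
Define a Hermitian operator $\widetilde Q$ on $W^N$ by $\widetilde Q_{ii}=Q_{ii}I$ and $\widetilde Q_{ij}=Q_{ij}\int h\,d\mu_{ij}(h)$ for $i\ne j$.
With $K$ as in Lemma~\ref{lem:coll}, we obtain
\begin{equation}\label{eq:lower}
 \frac E{4\gamma}\ge m-\langle F,\widetilde QF\rangle-\langle K\rangle .
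\end{equation}

The blocks of $\widetilde Q$ are dominated in norm by the entries of $Q$, so $\|\widetilde Q\|\le1$.
Let $\Pi$ be the spectral projection of $\widetilde Q$ for the interval $(4/5,1]$.
Then
\[
 \langle F,\widetilde QF\rangle\le\tfrac45m+\tfrac15\|\Pi F\|^2 .
\]
Also $\Pi\le(5/4)^{2p}\widetilde Q^{2p}$ for every positive integer $p$.
Taking $p=\lceil2\log N\rceil$ and using \eqref{eq:heat},
\[
 \|\Pi_{ii}\|\le(5/4)^{2p}(Q^{2p})_{ii}\le(5/4)^{2p}\bigl(1/N+e^{-p/2}\bigr)
 \le4N^{-1/10}\le\eta:=10^{-15}.
\]
Lemma~\ref{lem:inter} with $\tau=\log(1/\eta)/(4\gamma)$ now gives
\[
 \|\Pi F\|^2\le m\,\eta^{1/4}\Bigl(1+\sqrt{2+\tfrac32\log(1/\eta)}\Bigr)^2<\frac m{50}.
\]
Lemma~\ref{lem:coll} with $s=\log(1/\varepsilon)/(2\gamma)$ gives $\langle K\rangle\le2\varepsilon^{1/4}m<m/200$.
Substituting in \eqref{eq:lower},
\[
 E\ge4\gamma m\Bigl(\frac15-\frac1{250}-\frac1{200}\Bigr)=0.764\,m\gamma>\frac32\gamma ,
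\]
which is a contradiction.
\end{proof}

\subsection{Dense Sectors}

Now let $V$ be arbitrary again.
Using Haar measure on $H$, put
\[
 \bar S_{ik}=\int_HS^h_{ik}\,dh,\qquad Z=\sum_{i<k}(I-\bar S_{ik}).
\]

\begin{lemma}\label{lem:dense}
If $N\ge10^{160}$, or if $\G$ is simple, then
\[
 Z\le N\Bigl(\frac{4\log(2N)}{\lambda_2}+\frac{64}{\gamma_2}\Bigr)\Delta .
\]
\end{lemma}

\begin{proof}
Let $f$ be a unit vector and $E=\langle\Delta\rangle$.
Let $X_{ik}\in\End V\otimes\End V$ be the square root of the reduced density matrix of $f$ on the ordered pair $(i,k)$.
Norms of these matrices are Hilbert--Schmidt norms.
We claim that there are matrices $Y_{ik}$ commuting with $H\otimes I$ such that
\begin{equation}\label{eq:XY}
 \sum_{i<k}\|X_{ik}-Y_{ik}\|^2\le4NE/\gamma_2 .
\end{equation}

\emph{First case: $N\ge10^{160}$.}
Regard $X=(X_{ik})_{i<k}$ as a vector in the two-particle sector $\F_2$ for the representation $W=\End V$.
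The same construction applied to $S_ef$ gives $S_eX$.
Only the pairs meeting $e$ are affected, and there are fewer than $2N$ of them.
So (A) gives $\|T_eX\|^2\le4N\|T_ef\|^2$, whence $\langle X,\Delta X\rangle\le4NE$.

By \eqref{eq:spec} and Proposition~\ref{prop:dilute}, the gap on $\F_2$ is at least $\gamma_2$.
Thus \eqref{eq:XY} holds for the projection $Y$ of $X$ onto the kernel.
Since $\Delta$ is positive on $\PP_2$, the vector $Y$ is a sum of vectors $B_v^*y_v$ with $v\in W^H$ and $y_v\in\F_1$.
Projecting onto the kernel, we may assume that $y_v\in\ker L^W$.
Hence $Y_{ik}\in W^H\otimes W^H$, as required.

\emph{Second case: $\G$ is simple.}
Fix $k$, and let $H$ act by conjugation on the first factor of $\End V\otimes\End V$.
Put $y_i=X_{ik}$ for $i\ne k$.
For distinct $i,j\ne k$, apply (A) to $f$ and $S^h_{ij}f$ to get
\[
 \|y_i-h\cdot y_j\|^2\le4\langle I-S^h_{ij}\rangle .
\]
Let $w_k=\sum_iw_{ik}$ and define $y_k=w_k^{-1}\sum_iw_{ik}\,g_{ki}\cdot y_i$.
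By the variance identity and \eqref{eq:oct},
\[
 \sum_iw_{ik}\|y_k-g_{ki}\cdot y_i\|^2
 =\sum_{i<j}\frac{w_{ik}w_{jk}}{w_k}\|y_i-g_{ik}g_{jk}^{-1}\cdot y_j\|^2
 \le4\sum_{e\ni k}w_e\langle T_e\rangle .
\]
The quadratic form of the connection Laplacian at $y$ is therefore at most $4E$.
So $y$ lies within squared distance $4E/\gamma_2$ of a constant function with an invariant value.
Summing over $k$ proves \eqref{eq:XY}.

\emph{Conclusion.}
For $h,h'\in H$, the swaps $S^h$ and $S^{h'}$ on $V\otimes V$ are conjugate under $h'h^{-1}\otimes I$.
Hence $\|(I-S^{h'})Y_{ik}\|=\|(I-S^h)Y_{ik}\|$, and
\[
 \|(I-S^{h'})X_{ik}\|\le\|(I-S^h)X_{ik}\|+4\|X_{ik}-Y_{ik}\|.
\]
Since $\|(I-S^h)X_{ik}\|^2=2\langle I-S^h_{ik}\rangle$, squaring gives
\[
 \langle I-S^{h'}_{ik}\rangle\le2\langle I-S^h_{ik}\rangle+16\|X_{ik}-Y_{ik}\|^2 .
\]
Take $t=\log(2N)/\lambda_2$ in Lemma~\ref{lem:heat}.
By \eqref{eq:heat}, every entry of $e^{-tL}$ is then at least $1/(2N)$.
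Average over $h\sim\mu_{ik}$ and over Haar-distributed $h'$, and sum over $i<k$.
This yields $\langle Z\rangle\le4NtE+64NE/\gamma_2$.
\end{proof}

\subsection{Proofs of the Theorems}

Decompose $V=\bigoplus_\pi V_\pi\otimes\C^{n_\pi}$, where the $V_\pi$ are inequivalent irreducible representations.
Let $e^\pi_{ab}$ be the matrix units of the commutant of $H$.
The operators $J^\pi_{ab}=\sum_i(e^\pi_{ab})_i$ represent $\bigoplus_\pi\mathfrak{gl}(n_\pi)$ and commute with $\Delta$.
Every eigenspace of $\Delta$ therefore contains a unit highest weight vector $f$.
Write $J^\pi_{aa}f=\nu^\pi_af$.
The $\nu^\pi_a$ are nonnegative integers with sum $N$.

The untwisted swap equals $\sum_\alpha A_\alpha\otimes A_\alpha^*$ for any orthonormal basis $(A_\alpha)$ of $\End V$.
Averaging over $H$ projects the first factor onto the commutant, so
\[
 \bar S=\sum_\pi\frac1{\dim\pi}\sum_{a,b}e^\pi_{ab}\otimes e^\pi_{ba}.
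\]
The Casimir operator $\sum_{a,b}J^\pi_{ab}J^\pi_{ba}$ acts on $f$ as the scalar $\sum_a\nu^\pi_a(\nu^\pi_a+n_\pi+1-2a)$.
Subtracting its one-site terms, which contribute $n_\pi\sum_a\nu^\pi_a$, we find
\begin{equation}\label{eq:Z}
 2\langle Z\rangle=N(N-1)-\sum_{\pi,a}\frac{\nu^\pi_a(\nu^\pi_a+1-2a)}{\dim\pi}
 \ge N\Bigl(N-1-\max_{\pi,a}\frac{\nu^\pi_a-1}{\dim\pi}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E>0$ be an eigenvalue below the stated threshold, and choose $f$ as above.
With $c=10^{-14}$ and $N\ge10^{160}$, Lemma~\ref{lem:dense} gives
\[
 2\langle Z\rangle/N\le12\log(2N)+128cN\le\varepsilon N .
\]
By \eqref{eq:Z}, some pair $(\pi,a)$ satisfies $(\nu^\pi_a-1)/\dim\pi\ge N-1-\varepsilon N$.
This forces $\dim\pi=1$ and $\nu^\pi_a\ge(1-\varepsilon)N$.

Let $\Omega$ span the $a$-th copy of the character $\chi=\pi$.
Then $f\in\F_m$ with $m\le\varepsilon N$, and $E<\frac32\min\{\lambda_2,\gamma(W_\chi)\}$.
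By \eqref{eq:spec} and Proposition~\ref{prop:dilute}, $E$ is an eigenvalue on $\PP_1$, hence an eigenvalue of $L^{W_\chi}$.
Conversely, each $L^{W_\chi}$ is a restriction of $\Delta$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:Z}, a highest weight vector has $\langle Z\rangle\ge N/4$ unless $\nu^\pi_a=N$ for a one-dimensional $\pi$.
In that case it is a multiple of $\Omega^{\otimes N}$ and lies in $\ker\Delta$.
Lemma~\ref{lem:dense} and $\gamma_2\le\lambda_2$ now give the bound on the gap.
They also show that every highest weight vector in $\ker\Delta$ has this form.
The kernel is spanned by the images of these vectors under the unitary group of the commutant, and those images again have the form $\Omega^{\otimes N}$.
\end{proof}

\section{Optimization of the Convergence Rate}\label{sec:opt}

We begin with three examples that show the limits of the one-particle reduction.
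We then maximize the rate subject to the budget $\sum_ew_e\le D$ of \cite{Jaf}.

\subsection{Three Qubit Networks}

\subsubsection*{A size condition is needed}
Take the untwisted cycle $1,2,3,4$.
Add links parallel to $\{1,2\}$ and $\{3,4\}$, each with $r_e=\sigma_z$, and give all six links weight one.
The ordinary Laplacian has eigenvalues $0,2,4,6$, and the signed Laplacian has eigenvalues $2,2,4,4$.
Thus $\gamma_1=\gamma_2=\lambda_2=2$.

Let $|ij\rangle$ denote the operator with $\sigma_x$ at $i$ and $j$ and the identity elsewhere.
On the span of $|12\rangle+|34\rangle$ and $|13\rangle+|24\rangle$,
\[
 \Delta=\begin{pmatrix}2&-2\\-2&6\end{pmatrix}.
\]
This matrix has the eigenvalue $4-2\sqrt2<2$.
Hence Corollaries~\ref{cor:comm} and~\ref{cor:cover} both fail for $N=4$.

\subsubsection*{The term in $\lambda_2$ is needed}
Take two connected simple graphs, one of them on four vertices.
In each, twist two edges outside a spanning tree by $\sigma_x$ and $\sigma_z$.
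Join the graphs by an untwisted bridge of weight $\delta$, and let $\delta\to0$.
Then $\gamma_1$ stays bounded below, while $\lambda_2\sim\delta\bigl(\frac14+\frac1{N-4}\bigr)$.

Consider the operator equal to $\sigma_z$ on the four vertices and to the identity elsewhere.
It has Rayleigh quotient $\delta$, and it is orthogonal to the kernel by Theorem~\ref{thm:all}.
So $\gap\Delta\le(4+o(1))\lambda_2$, and $\gap\Delta/\gamma_1\to0$.
Here $\gamma_2=\lambda_2$ for small $\delta$, so the term $cN\gamma_2$ also exceeds the gap when $N$ is large.

\subsubsection*{The term in $N\gamma_2$ is needed}
In a connected simple graph, twist three edges outside a spanning tree.
Use $\sigma_x$, $\sigma_z$, and a unitary that permutes the three Pauli matrices cyclically.
Give the last edge weight $\delta$, and let $\delta\to0$.
The only common eigenvectors in $V$ are multiples of the identity, and $\gamma_1$ and $\lambda_2$ stay bounded below.

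At $\delta=0$, the kernel of $L^{\End V}$ consists of the constant maps that are diagonal in the Pauli basis.
On this space the last edge has eigenvalues $0,0,3\delta/N,3\delta/N$, and the two zeros belong to the exact kernel.
Hence $\gamma_2\sim3\delta/N$.
The operator $\sigma_z^{\otimes N}$ is orthogonal to $\ker\Delta$ and has Rayleigh quotient $\delta$.
So $\gap\Delta\le(\frac13+o(1))N\gamma_2$.

\subsection{Semidefinite Programming}

Suppose that $N\ge N_0$ and that the link unitaries commute.
In the spanning tree basis their eigenvalues define characters $\chi_1,\dots,\chi_d$.
Let $\Psi$ be the set of nontrivial characters of the form $\chi_a\chi_b\bar\chi_{a'}\bar\chi_{b'}$.
By Corollary~\ref{cor:comm}, the supremum of the rate over positive weights is the value of
\[
 \begin{aligned}
 \max_{w\ge0,\ s}\quad&s\\
 \text{s.t.}\quad&L\succeq s\bigl(I-\mathbf 1\mathbf 1^T/N\bigr),\qquad
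 L^\psi\succeq sI\quad(\psi\in\Psi),\qquad \sum_ew_e\le D .
 \end{aligned}
\]
The eigenvalue problem of size $d^{2N}$ has been replaced by at most $d^4$ matrix inequalities of size $N$.
For untwisted links $\Psi$ is empty, and we recover the optimization problem of \cite{Jaf}.

\subsection{Cycle Topology}

On a cycle, vertex elimination creates no loops before two vertices remain.
The induction of \cite{CLR} therefore applies, and no size condition is needed.

\begin{proposition}\label{prop:cycle}
Consider a cycle of $N\ge3$ qudits.
Let $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_d}$ be the eigenvalues of the product of the link unitaries around it.
Let $\vartheta$ be the least positive number of the form
\[
 \theta_a+\theta_b-\theta_{a'}-\theta_{b'}+2\pi\ell,\qquad \ell\in\mathbb Z .
\]
Then the weights $w_e=D/N$ are optimal among positive weights, and the optimal rate is
\[
 \frac{2D}N\Bigl(1-\cos\frac\vartheta N\Bigr).
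\]
\end{proposition}

\begin{proof}
We may assume that only one edge is twisted, by $h$.
As in Corollary~\ref{cor:comm}, $\gamma_1=\gamma_2$.
We first prove $\gap\Delta\ge\gamma_2$ for all positive weights, by induction from the cycle with two parallel edges.

Let $\mathcal O$ be the sum of the spaces $\F_0\oplus\F_1$ over all eigenvectors $\Omega$ of $h$.
This space is invariant, and the nonzero eigenvalues on it are at least $\gamma_1$.
For $N=2$ it is the whole space.

For $N\ge3$, apply \eqref{eq:oct} at a vertex away from the twisted edge.
This gives $\Delta\ge\Delta'\otimes I$, where $\Delta'$ belongs to the shorter cycle in which the two edges at that vertex are joined in series.
Harmonic extension preserves the quadratic form of a connection Laplacian and does not decrease the distance to its kernel.
So the shorter cycle has $\gamma_2'\ge\gamma_2$.

A vector in $\ker\Delta'$ is a symmetric tensor fixed by $h\otimes h^{-1}$ on two factors.
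It is therefore a combination of vectors $\Omega^{\otimes(N-1)}$, and $\ker(\Delta'\otimes I)\subseteq\mathcal O$.
By induction $\Delta\ge\gamma_2$ on $\mathcal O^\perp$.
Thus $\gap\Delta=\gamma_2$.

The function $\gamma_2$ is concave in the positive weights, since the kernel does not depend on them.
It is also invariant under rotation of the weights, by a change of local bases.
Uniform weights are therefore optimal.
For these weights, a character with phase $\alpha$ around the cycle has the eigenvalues $\frac{2D}N\bigl(1-\cos\frac{\alpha+2\pi\ell}N\bigr)$, and the formula follows.
\end{proof}

Without twists $\vartheta=2\pi$, which gives the cycle formula of \cite{Jaf}.
For a generic twist, the $d(d+1)/2$ sums $\theta_a+\theta_b$ with $a\le b$ are distinct modulo $2\pi$.
Two of them are then within $4\pi/(d(d+1))$ of each other, so the optimal rate is at most $16\pi^2D/(N^3d^4)$.

The slowest mode can also be invisible to single qudits.
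For qubits with $\theta_1-\theta_2=\pi-\delta$ and small $\delta>0$, the one-qubit states relax at a rate of order $D/N^3$.
The network state relaxes at a rate of at most $4\delta^2D/N^3$.

\section{Conclusions}

On networks above an absolute size, the nonzero spectrum of twisted quantum consensus below the threshold of Theorem~\ref{thm:main} is a one-particle spectrum.
The particle may, however, be a defect in a coherence that extends over the whole network.
For commuting link unitaries and for equivariant interchange processes on such networks, this determines the gap exactly.
The optimal rate, which is independent of $d$ for untwisted links, already depends on $d$ on a twisted cycle.

We have not determined the least valid $N_0$.
The four-node example shows that it is at least $5$, and we expect it to be far smaller than the value given by the proof.

\end{document}
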